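# Stochastic stability of forward-looking logit dynamic: a sharp threshold and a five-eighths law

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a large potential game, myopic logit players spend almost all their time near the maximizers of the entropy-penalized potential. This study asks whether forward-looking players do the same in the finite-player discounted game that has been proposed as a foundation of the logit dynamic. We consider finitely many actions and symmetric Markov perfect equilibria, and let the population grow at a fixed noise level $\eta$ and discount rate $\delta$. For $L$-Lipschitz potential games with finitely many logit equilibria, the myopic selection rule holds in every equilibrium if $\eta>L(1+\delta)/(2+\delta)^2$. Below this threshold, it fails in every equilibrium of an open set of $2\times2$ games. For two-action coordination games, we then let $\eta\to0$ and characterize the equilibrium tipping points up to degenerate cases. In a $2\times2$ game, a risk-dominated convention is never selected if its critical mass exceeds $\frac12+\frac1{2(2+\delta)^2}$, and this bound is sharp. In particular, a payoff-dominant but risk-dominated convention is selected in some equilibrium of sufficiently patient players if and only if its critical mass is below $5/8$.

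## 1. Introduction

### 1.1 Background

Many social problems admit several self-enforcing conventions, and one wants to know which of them prevails. A deterministic evolution equation cannot decide this because each convention has its own basin of attraction. A finite noisy population occasionally crosses between basins, so its stationary distribution ranks them. This criterion is called stochastic stability. It selects the risk-dominant convention in $2\times2$ games [2,3] and, under logit choice, the maximizer of a potential [4,5]. These results assume myopic players.

Yoshioka [1] proposed a forward-looking foundation of the logit dynamic. There, $N$ players revise their actions at an entropic cost and maximize a discounted utility. The limit $N\to\infty$ formally gives a mean field game (MFG), whose large-discount limit formally gives the logit dynamic. For related MFGs, rigorous results cover large-discount limits [6], uniqueness and contraction at large discount rates [7,8], and convergence to stationary equilibria in potential games [9]. They concern the deterministic limit and do not rank its stable states.

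Existing selection results under foresight largely agree with the myopic ones. Risk dominance and potential maximization reappear for a continuum of patient players [10,11], under aggregate shocks [12], and in large populations with noisy observations [13]. The closest predecessor of our question is Blume [14], who built population models with rational expectations, recovered myopic play at large discount rates, and examined risk-dominant selection. In MFG theory, finite-horizon large deviations are known when the master equation has a smooth solution [15]. Symmetric two-state examples without uniqueness have also been studied over finite horizons [16,17], and in [16] the $N$-player game selects the optimizer of the associated control problem.

To our knowledge, the large-population stationary distribution of forward-looking logit players who observe the state and account for their own influence has not been determined.

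### 1.2 Contribution and objective

This study has two objectives:

- ✓ To find when the $N$-player game has the same long-run behavior as myopic logit play, and
- ✓ To find the rule that replaces risk dominance when it does not.

For the first objective, **Theorem 1** gives the critical noise level $L(1+\delta)/(2+\delta)^2$ for finite-action potential games with finitely many logit equilibria. Above it, the stationary distributions of all symmetric Markov perfect equilibria obey one large deviation principle and select as myopic players do. Below it, all such equilibria violate the myopic rule on an open set of games.

For the second objective, **Theorem 2** treats two-action coordination games, possibly nonlinear, as $N\to\infty$ and then $\eta\to0$. Each equilibrium has a tipping point at which a single player is pivotal. That player's incentive constraints restrict its location, and its location decides stochastic stability. **Theorem 3** makes this explicit for $2\times2$ games. For example, take $\delta=1/2$ and the stag hunt in which a hare pays 4 and a jointly hunted stag pays 7. Hare is risk-dominant, yet in this limit every symmetric Markov perfect equilibrium selects stag.

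**Section 2** formulates the game. **Section 3** treats the large-population limit, and **Section 4** the subsequent small-noise limit. **Section 5** concludes. Proofs are in the **Appendix**.

## 2. Forward-looking logit dynamic

### 2.1 Preliminaries

Let $\Omega$ be a set of $d$ actions, $\mathcal P$ its probability simplex, and $e_x$ the unit vectors. We write $|\mu|=\frac12\sum_x|\mu_x|$ and $\operatorname{osc}\psi=\max_x\psi_x-\min_x\psi_x$. For a noise level $\eta>0$, set

$$K(\varphi)=\sum_x\varphi_x\ln(d\varphi_x),\qquad \Lambda(\psi)=\eta\ln\Big(\frac1d\sum_xe^{\psi_x/\eta}\Big),\qquad \sigma_x(\psi)=\frac{e^{\psi_x/\eta}}{\sum_ye^{\psi_y/\eta}}.$$

The maximum of $\langle\varphi,\psi\rangle-\eta K(\varphi)$ over $\mathcal P$ is $\Lambda(\psi)$, attained only at $\sigma(\psi)$. A mean absolute deviation is at most half the range, so differentiation gives

$$|\sigma(\psi)-\sigma(\psi')|\le\frac{\operatorname{osc}(\psi-\psi')}{4\eta}.\tag{1}$$

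### 2.2 Utility and potential

The utility is a continuous map $U:\mathcal P\to\mathbb R^\Omega$. The set of *logit equilibria* is $\mathcal E=\{\mu:\mu=\sigma(U(\mu))\}$.

***Assumption 1*** *There is a potential $P\in C^1(\mathcal P)$ whose derivative in each direction $h$ with $\sum_xh_x=0$ is $\langle U,h\rangle$. Moreover, $\operatorname{osc}(U(\mu)-U(\nu))\le L|\mu-\nu|$ for a constant $L>0$, and $\mathcal E$ is finite.*

Set $F=P-\eta K$. Its maximizers belong to $\mathcal E$. The myopic selection rule says that a large population concentrates near them [5].

### 2.3 Formulation and well-posedness

Each of $N$ players revises at the times of an independent Poisson clock of rate one, drawing a new action from a distribution $\varphi_t$ of her choice. She observes the vector $k_t$ of action counts. With her own action denoted by $X_t$, she maximizes

$$\mathbb E\int_0^\infty e^{-\delta t}\big\{wU_{X_t}(k_t/N)-\eta K(\varphi_t)\big\}\,\mathrm dt,\qquad \delta>0,\quad w=1+\delta.\tag{2}$$

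This is the $N$-player game of [1] with one type and the classical entropy ($q=1$), an infinite horizon, and the action interval replaced by $d$ cells. The weight $\delta$ used in [1] in place of $1+\delta$ amounts to replacing $\eta$ by $\eta(1+\delta)/\delta$.

A strategy assigns a distribution $\varphi(n)$ to each count vector $n$ of the other players. Allowing dependence on one's own action adds no equilibria. A strategy is a *symmetric Markov perfect equilibrium* (MPE) if it is optimal from every state when all others use it. Let $V_x(k)$ be the value of a player using $x$ in state $k$, and put $\psi_y(n)=V_y(n+e_y)$. The Hamilton–Jacobi–Bellman (HJB) system consists of $\varphi(n)=\sigma(\psi(n))$ and

$$wV_x(k)=wU_x(k/N)+\Lambda(\psi(k-e_x))+\sum_{y,y'}(k-e_x)_y\,\varphi_{y'}(k-e_y)\{V_x(k-e_y+e_{y'})-V_x(k)\}.\tag{3}$$

***Proposition 1***

*An MPE exists. Every MPE satisfies (3), $|V_x|\le w\|U\|_\infty/\delta$, and $\varphi_x\ge c$ with $c>0$ independent of $N$. Hence $k_t$ has a unique stationary distribution $\pi_N$.*

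When discussing weak convergence, we regard $\pi_N$ as the law of $k/N$.

## 3. Connection to mean field description

### 3.1 Mean field game

After removal of an action-independent term from the value, the MFG reads

$$\mu_t=e^{-t}\mu_0+\int_0^te^{-(t-s)}\sigma(\psi_s)\,\mathrm ds,\qquad \psi_t=w\int_t^\infty e^{-w(s-t)}U(\mu_s)\,\mathrm ds.\tag{4}$$

Following the variational idea of Hofbauer and Sorger [11], define

$$W(\mu_0)=\sup\Big\{\int_0^\infty e^{-\delta t}\{wP(\mu_t)-\eta K(\varphi_t)\}\,\mathrm dt:\ \dot\mu=\varphi-\mu,\ \varphi_t\in\mathcal P\Big\}.\tag{5}$$

### 3.2 Sharp threshold

A *$2\times2$ game* has two actions and affine utilities. Set

$$\eta_c=\frac{L(1+\delta)}{(2+\delta)^2}.$$

***Theorem 1***

*(a) Let **Assumption 1** hold and $\eta>\eta_c$. Put $\Psi=W-\eta K$. For every sequence of MPEs with $N\to\infty$,*

$$\max_k\Big|\frac\eta N\ln\pi_N(k)-\big(\Psi(k/N)-\max\Psi\big)\Big|\to0.\tag{6}$$

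*Moreover, $\Psi=\frac{1+\delta}\delta F$ on $\mathcal E$, and $\Psi$ and $F$ have the same maximizers. Thus $\pi_N$ concentrates on the maximizers of $F$.*

*(b) Let $\eta<\eta_c$. There is a nonempty open set of $2\times2$ games, satisfying **Assumption 1** with the constant $L$, in which the following holds. For every sequence of MPEs, $\pi_N$ converges to the point mass at a logit equilibrium that does not maximize $F$.*

***Remark 1*** At fixed $\eta$, part (a) applies to all large $\delta$, and so extends the linkage in [1] to equilibrium selection. Since $\eta_c<L/4$, it covers games with several stable logit equilibria at every $\delta$. By part (b), no finite $\delta$ is large enough for all noise levels and all games.

### 3.3 Specific case of two actions

Let $\Omega=\{0,1\}$. Now $k$ and $m$ denote the number and share of players using action 1. Write $a=U_1$, $b=U_0$, $f=a-b=P'$, and $\sigma(z)=1/(1+e^{-z/\eta})$. Logit equilibria solve $m=\sigma(f(m))$.

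Let $A_k$ and $B_k$ be the values of actions 1 and 0. Put $z_k=A_{k+1}-B_k$, $p_k=\sigma(z_k)$, and $\Delta A_k=A_{k+1}-A_k$. Then (3) becomes

$$\begin{aligned}(N-k)p_k\Delta A_k-(k-1)(1-p_{k-1})\Delta A_{k-1}&=w\{A_k-a(k/N)\}-\Lambda(A_k,B_{k-1}),\\(N-k-1)p_k\Delta B_k-k(1-p_{k-1})\Delta B_{k-1}&=w\{B_k-b(k/N)\}-\Lambda(A_{k+1},B_k).\end{aligned}\tag{7}$$

The next proposition holds for all $\eta,\delta>0$.

***Proposition 2***

*Let $a,b\in C^1[0,1]$ have finitely many logit equilibria. Consider MPEs with $N\to\infty$, for utilities converging uniformly to $(a,b)$. Along a subsequence, there are a finite set $S\subset(0,1)$ of jumps and a bounded continuous profile $z$ on $(0,1)\setminus S$ such that $z_k-z(k/N)\to0$ locally uniformly there. The drift $v(m)=\sigma(z(m))-m$ has the following properties.*

*(a) It vanishes only at logit equilibria. Where $v\neq0$, the values converge to a solution of*

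$$vA'=w(A-a)-\Lambda(A,B),\qquad vB'=w(B-b)-\Lambda(A,B),\qquad z=A-B.\tag{8}$$

*(b) At $s\in S$, the one-sided limits $A_\pm,B_\pm,z_\pm$ exist and $\sigma(z_-)<s<\sigma(z_+)$. With $\alpha=A_+-A_-$ and $\beta=B_+-B_-$, every $\zeta\in(z_-,z_+)$ satisfies*

$$\begin{aligned}z_-+\alpha\Big(1-\frac s{\sigma(\zeta)}\Big)&\le\zeta&&\text{if }\sigma(\zeta)>s,\\ z_++\beta\Big(1-\frac{1-s}{1-\sigma(\zeta)}\Big)&\ge\zeta&&\text{if }\sigma(\zeta)<s.\end{aligned}\tag{9}$$

*(c) From any point with $v\ne0$, and from either side of a jump, the solution of $\dot m=v(m)$ avoids $S$ for all $t>0$ and converges strictly monotonically to a logit equilibrium.*

*(d) The estimate (6) holds with $\Psi(m)=\int_0^mz-\eta K(m)$.*

## 4. Small-noise analysis

### 4.1 Tipping points

***Assumption 2*** *There are two actions, $a,b\in C^1[0,1]$, $f'>0$, and $f(0)<0<f(1)$.*

The zero $r$ of $f$ is the *critical mass* of action 1. For small $\eta$ there are exactly three logit equilibria $\underline m<\hat m<\overline m$, which tend to $0$, $r$ and $1$ (see the Appendix). A sequence of MPEs *selects* action 0 if $\pi_N$ converges to the point mass at $\underline m$, and selects action 1 if the limit is the point mass at $\overline m$. The *tipping point* of an MPE is

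$$\tau=\frac1N\sum_{n=0}^{N-1}(1-p_n).$$

The fastest upward and downward paths from $s$ are $m_t^+=1-(1-s)e^{-t}$ and $m_t^-=se^{-t}$. Set

$$z^\pm(s)=w\int_0^\infty e^{-wt}f(m_t^\pm)\,\mathrm dt,\qquad \Gamma(s)=w\int_0^\infty e^{-\delta t}\{a(m_t^+)-b(m_t^-)\}\,\mathrm dt,$$

$$\xi^-=(1-s)\Gamma+sz^-,\qquad \xi^+=s\Gamma+(1-s)z^+,\qquad J(s)=\int_0^sz^-+\int_s^1z^+.$$

The strictly increasing functions $z^\pm$ are the gains from action 1 for a player without influence. The functions $\xi^-$ and $\xi^+$ are the gains for pivotal players just below and just above a tipping point. They involve the welfare gap $\Gamma$ between the two paths.

***Definition 1***

*The set $\Sigma$ contains $0$ if $z^+(0)\ge0$ and $1$ if $z^-(1)\le0$. Its other points are the $s\in(0,1)$ at which*

$$z^-\le0\le z^+\qquad\text{and}\qquad\min\{z^+,\xi^-\}\le0\le\max\{z^-,\xi^+\}.\tag{10}$$

*A point $s$ is regular if one of the following holds at $s$:*

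- *(R1) $0<s<1$, $z^-<0<z^+$, and $\xi^-<0<\xi^+$;*
- *(R2) $s=0$ and $z^+>0$, or $s=1$ and $z^-<0$;*
- *(R3) $0<s<1$, and either $z^+=0<\xi^-$ or $z^-=0>\xi^+$.*

Regular points belong to $\Sigma$. Any other point of $\Sigma$ is a zero of one of $z^\pm,\xi^\pm$.

***Theorem 2***

*Let **Assumption 2** hold, and fix $\delta,\gamma>0$. Each of the following holds for all sufficiently small $\eta$.*

*(a) For all large $N$, every MPE has its tipping point within $\gamma$ of $\Sigma$.*

*(b) For a given regular point $s$ and all large $N$, some MPE has its tipping point within $\gamma$ of $s$.*

*(c) A sequence of MPEs with $J(\tau)\ge\gamma$ selects action 1, and one with $J(\tau)\le-\gamma$ selects action 0.*

### 4.2 Target problem: stag hunt

Consider a $2\times2$ coordination game, scaled so that $f(m)=m-r$. Let $r>1/2$, so that action 0 is risk-dominant. Action 1 is payoff-dominant if $D=a(1)-b(0)>0$. With $\varepsilon=1/(2+\delta)$, integration gives

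$$\begin{gathered}z^-=(1-\varepsilon)s-r,\qquad z^+=z^-+\varepsilon,\qquad\Gamma=s-r+\frac D\delta,\qquad J=\frac{1+\varepsilon}2-r-\varepsilon s,\\ \xi^-=s-r-\varepsilon s^2+(1-s)\frac D\delta,\qquad \xi^+=s-r+\varepsilon(1-s)^2+s\frac D\delta.\end{gathered}\tag{11}$$

In particular, all but finitely many points of $\Sigma$ are regular. Set

$$r_\delta=\frac12+\frac1{2(2+\delta)^2}.$$

***Theorem 3***

*Fix such a game and $\delta>0$. The following hold for all sufficiently small $\eta$.*

*(a) If $r>r_\delta$, every sequence of MPEs selects the risk-dominant action 0.*

*(b) If $r<r_\delta$ and $D\ge3\delta/(4+2\delta)$, some sequence of MPEs selects action 1.*

*(c) Under the conditions of (b), every sequence selects action 1 if $r<(1+\delta)/(2+\delta)$, which is automatic for $\delta\ge\sqrt2-1$. If $r>(1+\delta)/(2+\delta)$, some sequence selects action 0.*

*Consequently, for fixed $D>0$ and all sufficiently small $\delta$, action 1 is selected by some sequence of MPEs at small noise if and only if $r<5/8$.*

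***Remark 2*** The stag hunt $a=7m$, $b=4$ scales to $r=4/7$ and $D=3/7$. At $\delta=1/2$, we have $r_\delta=0.58>r$ and $3\delta/(4+2\delta)=0.3<D$. Hence every sequence of MPEs selects stag.

***Remark 3*** Subtract the same large multiple of $m$ from both utilities in **Remark 2**. This changes neither the myopic dynamic nor the equilibrium flows of the MFG. However, (11) now gives $\Sigma=\{r/(1-\varepsilon)\}$, where $J<0$, so every sequence selects hare. Those flows therefore do not determine the long-run outcome.

## 5. Conclusion

Forward-looking and myopic logit players select alike in potential games above an explicit noise level, and this level cannot be lowered. In two-action coordination games with small noise, selection depends on the incentives of a pivotal player. In $2\times2$ games, these incentives can move the risk-dominance boundary $1/2$ as far as $r_\delta$ and no further. The bound tends to $1/2$ for myopic players and to $5/8$ for patient ones.

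The results are restricted to symmetric Markov equilibria, one player type, and the classical entropy. The borderline $\eta=\eta_c$, the opposite order of limits, and a counterpart of **Theorem 2** for three or more actions remain open.

## Appendix

Below, $c,C>0$ denote constants independent of $N$, and $\mathcal L$ is the generator of $k_t$.

***Proof of Proposition 1***

Let $V^\varphi$ be the objective (2) when everyone uses $\varphi$. It solves a strictly diagonally dominant linear system, so it is continuous in $\varphi$. Define $\mathcal T(\varphi)(n)=\sigma(\psi^\varphi(n))$.

Against fixed opponents, a player faces a finite-state discounted control problem. Its unique optimal feedback is the logit function of its value. If $\varphi=\mathcal T(\varphi)$, then $V^\varphi$ solves the HJB equation (3) of that problem. Thus MPEs are exactly the fixed points of $\mathcal T$, and Brouwer's theorem provides one.

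The bound on $V$ holds because the cost is nonnegative and vanishes for uniform choice. It implies $\varphi_x\ge c$, and hence irreducibility. □

***Proof of Theorem 1(a)***

*Step 1: the MFG.* Equip continuous paths in $\mathcal P$ with the metric induced by $\sup_te^{-\delta t/2}|\cdot|$. By (1), the fixed-point map in (4) has Lipschitz constant at most

$$\frac{wL}{1+\delta/2}\cdot\frac1{4\eta}\cdot\frac1{1+\delta/2}=\frac{\eta_c}\eta<1.\tag{12}$$

Hence (4) has a unique solution. The map $\Phi(\mu_0)=\psi_0$ is continuous, and Lipschitz with respect to $\operatorname{osc}$. Uniqueness gives $\psi_t=\Phi(\mu_t)$, so

$$\dot\mu=\sigma(\Phi(\mu))-\mu.\tag{13}$$

By (4), the rest points of (13) are exactly the points of $\mathcal E$.

The supremum in (5) is attained, by weak compactness of the controls and convexity of $K$. Let $\varphi$ be optimal, and define $\psi$ from its path as in (4). Varying $\varphi$ toward any control $\varphi'$ gives

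$$\int_0^\infty e^{-\delta t}\{\langle\psi_t,\varphi_t'-\varphi_t\rangle-\eta K(\varphi_t')+\eta K(\varphi_t)\}\,\mathrm dt\le0.$$

Thus $\varphi=\sigma(\psi)$, and the optimal path solves (4). Using the same control from $\nu_0$ yields

$$W(\nu_0)\ge W(\mu_0)+\langle\Phi(\mu_0),\nu_0-\mu_0\rangle-C|\nu_0-\mu_0|^2.$$

Exchanging $\mu_0$ and $\nu_0$ shows that $W$ is $C^1$ with gradient $\Phi$ along $\mathcal P$. Along (13), for $t>0$,

$$\frac{\mathrm d}{\mathrm dt}\Psi=\eta\langle\ln\sigma(\Phi)-\ln\mu,\ \sigma(\Phi)-\mu\rangle,$$

which is positive off $\mathcal E$. Every orbit therefore converges to $\mathcal E$, and all maximizers of $\Psi$ lie in $\mathcal E$. From a point of $\mathcal E$ the optimal path is constant, so $W=(wP-\eta K)/\delta$ and $\Psi=wF/\delta$ there.

*Step 2: convergence of all MPEs.* Set $\bar V_x(\mu_0)=\Phi_x(\mu_0)+\int_0^\infty e^{-\delta t}\Lambda(\psi_t)\,\mathrm dt$. We show that

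$$\max_{x,k:\,k_x\ge1}|V_x(k)-\bar V_x(k/N)|\to0.\tag{14}$$

The underlying principle, that noise bounds the average influence of players, is familiar from [18].

Start the chain at states with $k_0/N\to\mu_0$, first for interior $\mu_0$, and write $\mu_t^N=k_t/N$. The drift of $\mu^N_x$ is at least $c-\mu_x^N$, and its martingale part is $O(N^{-1/2})$ on bounded intervals. Hence, for some $\gamma>0$, the first time $T_N$ at which a coordinate falls below $\gamma$ tends to infinity in probability.

Set $V_x(k)=0$ when $k_x=0$, and let $\omega(k)=\max_{x,y,y'}|V_x(k-e_y+e_{y'})-V_x(k)|$. Before $T_N$, (3) gives

$$\mathcal LV_x=wV_x-wU_x-\Lambda(V)+O(\omega),\qquad\varphi(k-e_y)=\sigma(V(k))+O(\omega).$$

In particular $\mathcal LV_x$ is bounded. Every transition has rate at least $c\gamma N$, so $\mathcal L\sum_xV_x^2\ge c\gamma N\omega^2-C$. Dynkin's formula gives

$$\mathbb E\int_0^{T\wedge T_N}\omega(k_t)^2\,\mathrm dt\le C(1+T)/N.$$

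Apply Dynkin's formula also to $e^t\mu_t^N$ and $e^{-wt}V(k_t)$ up to $T\wedge T_N$. Letting $N\to\infty$ and then $T\to\infty$, we obtain

$$\begin{aligned}\mu_t^N&=e^{-t}\mu_0+\int_0^te^{-(t-s)}\sigma(V(k_s))\,\mathrm ds+o(1),\\V_x(k_t)&=\mathbb E\Big[\int_t^\infty e^{-w(s-t)}\{wU_x(\mu_s^N)+\Lambda(V(k_s))\}\,\mathrm ds\,\Big|\,k_t\Big]+o(1),\end{aligned}$$

with errors in $L^1$ for each $t$. The pair $(\mu_t,\bar V(\mu_t))$ satisfies the same equations without errors.

Let $R(t)=\limsup_N\mathbb E|\mu_t^N-\mu_t|$. The $\Lambda$ term does not depend on $x$. Therefore Fatou's lemma and (12) give $\sup_te^{-\delta t/2}R\le(\eta_c/\eta)\sup_te^{-\delta t/2}R$, so $R=0$. Next let $R_1=\sup_t\limsup_N\mathbb E\|V(k_t)-\bar V(\mu_t)\|_\infty$. Since $\Lambda$ is 1-Lipschitz, $R_1\le R_1/w$, so $R_1=0$. Taking $t=0$ proves (14) on compact interior sets.

For arbitrary $\mu_0$ and small $h>0$, dynamic programming gives $V_x(k_0)=\mathbb EV_{X_h}(k_h)+O(h)$, and $X_h=x$ with probability at least $1-h$. With probability tending to one, $\mu_h^N$ is within $2h$ of $\mu_0$ and has all coordinates at least $ch/4$. Letting $N\to\infty$ and then $h\to0$ proves (14).

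*Step 3: approximate reversibility.* The law $\pi_N$ is stationary for the transition matrix $Q=I+\mathcal L/N$. Define

$$g(k)=\frac{N!\,d^{-N}}{\prod_xk_x!}\,e^{NW(k/N)/\eta}.$$

Stirling's formula gives $(\eta/N)\ln g=\Psi+o(1)$ uniformly. By (14) and $\nabla W=\Phi$, uniformly over neighboring states,

$$g(k)Q(k,k')=e^{o(1)}g(k')Q(k',k).\tag{15}$$

Suppose that $k'$ is obtained from $k$ by moving a minimal number $j$ of players, $j_y$ of them out of action $y$. A direct path has probability at least $c^j\prod_yj_y!/N^j\ge(cj/(edN))^j$. Hence $\pi_N\ge e^{-CN}$, and the functions $N^{-1}\ln(\pi_N/g)$ of $k/N$ are bounded and asymptotically equicontinuous. Let $u$ be a uniform subsequential limit. Since there are only polynomially many states, (6) follows once $u$ is shown to be constant.

*Step 4: $u$ is constant.* We use excursions as in Freidlin and Wentzell [19]. Let $\mathcal N$ be a union of small, separated balls around the points of $\mathcal E$. By compactness, every orbit of (13) meets the balls of half the radius during a fixed interval $[1,T_0]$. By (14) and the inequalities of Azuma and Gronwall, the $Q$-chain avoids $\mathcal N$ for $T_0N$ steps with probability at most $e^{-cN}$, from any state. Iterating, for every $M$ there is $T$ such that it avoids $\mathcal N$ for $TN$ steps with probability at most $e^{-MN}$.

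Give a path $(k_0,\dots,k_l)$ the weight $\pi_N(k_0)\prod_iQ(k_i,k_{i+1})$. If $l\le TN$, then by (15) reversal multiplies the weight by

$$\exp\{N(u(k_l/N)-u(k_0/N))+o(N)\}.\tag{16}$$

Suppose that $u$ is not constant on $\mathcal E$. With small enough balls, we can split them into nonempty groups $\mathcal N_1,\mathcal N_2$ such that $\inf_{\mathcal N_1}u>\sup_{\mathcal N_2}u+\gamma$ for some $\gamma>0$. Let $\mathfrak F$ be the total weight of paths from $\mathcal N_2$ to $\mathcal N_1$ with no intermediate visit to $\mathcal N$. A piece of a direct path shows that $\mathfrak F\ge e^{-CN}$.

The total weight in the opposite direction is also $\mathfrak F$, because $\pi_N|_{\mathcal N}$ is invariant for the chain observed in $\mathcal N$. But (16) gives $\mathfrak F\ge e^{\gamma N/2}(\mathfrak F-e^{-MN})$, which is impossible for $M>C$ and large $N$. Hence $u$ is constant on $\mathcal E$.

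Finally, let $k/N\notin\mathcal N$. The paths from $\mathcal N$ to $k$ that do not revisit $\mathcal N$ have total weight $\pi_N(k)$, and so do their reversals. For large $M$, paths longer than $TN$ carry a vanishing fraction of either total. By (16), $u(k/N)$ lies between $\inf_{\mathcal N}u-o(1)$ and $\sup_{\mathcal N}u+o(1)$. Shrinking the balls shows that $u$ is constant. □

***Proof of Proposition 2***

We first prove two lemmas. The first describes a jump at the scale of single players.

***Lemma 1***

*Let $0<s<1$. Let $(A_j),(B_j)$, $j\in\mathbb Z$, be bounded and not both constant. Put $z_j=A_{j+1}-B_j$ and $p_j=\sigma(z_j)$, and suppose that both sequences solve*

$$(1-s)p_j\Delta Y_j=s(1-p_{j-1})\Delta Y_{j-1}.\tag{17}$$

*Then their limits at $\pm\infty$ exist and satisfy the inequalities in **Proposition 2(b)**.*

***Proof of Lemma 1***

By (17), both increment sequences are multiples of one positive sequence, which is summable by boundedness. Thus $A_j=A_-+\alpha h_j$ and $B_j=B_-+\beta h_j$, where $h$ increases strictly from 0 to 1. Consequently,

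$$z_j=z_-+(z_+-z_-)h_j+\alpha\Delta h_j.\tag{18}$$

The positive sequence $\phi_j=p_j\Delta h_j$ tends to zero at both ends, and $\phi_{j+1}/\phi_j=s(1-p_j)/((1-s)p_j)$. It increases where $p_j<s$ and decreases where $p_j>s$. Hence $\sigma(z_-)\le s\le\sigma(z_+)$.

If $z_+=z_-$, then $\alpha=\beta\neq0$. By (18), $p_j-s$ has one sign, so $\phi$ is monotone, a contradiction. Hence $z_+>z_-$.

If $\sigma(z_+)=s$, then $\Delta h_{j+1}/\Delta h_j\to1$, so $\Delta h_j=o(1-h_j)$ as $j\to\infty$. By (18), $z_j<z_+$ for large $j$. Then $\phi$ eventually increases, again a contradiction. Exchanging the actions excludes $\sigma(z_-)=s$.

Now let $\zeta\in(z_-,z_+)$ with $\bar p=\sigma(\zeta)>s$. The first inequality in (9) is trivial if $\alpha\le0$, so assume $\alpha>0$. Let $n$ be the last index with $z_n<\zeta$. By (17),

$$\Delta h_{n+1}\le\frac{s\,\Delta h_n}{(1-s)\bar p},\qquad\Delta h_{j+1}\le\frac{s(1-\bar p)}{(1-s)\bar p}\Delta h_j\quad(j>n).$$

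Summation gives $\Delta h_n\ge(1-s/\bar p)(1-h_n)$. Then (18) yields

$$\zeta>z_n\ge h_nz_++(1-h_n)\{z_-+\alpha(1-s/\bar p)\}.$$

Since $z_+>\zeta$, the first inequality follows. Exchanging the actions gives the second. □

***Lemma 2***

*Suppose that $k_N/N\to m_0\in(0,1)$, that $(A_{k_N},B_{k_N})$ converges, and that $\Delta A_{k_N},\Delta B_{k_N}\to0$. Suppose that the solution of (8) with the limiting data has $v>0$ on $[m_0,m_1]$. Then, uniformly for $k_N\le k\le m_1N$, the values converge to this solution and their increments tend to zero. The same holds to the left of $m_0$ if $v<0$.*

***Proof of Lemma 2***

Stop at the first index at which the values leave a thin tube around the solution or an increment exceeds a small constant. Until then $p_k\ge k/N+c$, and (7) gives

$$p_{k+1}|\Delta A_{k+1}|\le(1-c)p_k|\Delta A_k|+C/N.$$

Hence $|\Delta A_k|\le o(1)(1-c)^{k-k_N}+C/N$, and likewise for $B$. The increments thus tend to zero, and subsequential limits of the stopped values are Lipschitz.

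Summing the first equation in (7) over an interval of indices and dividing by $N$ gives

$$\sum_k(p_k-k/N)\Delta A_k=\frac1N\sum_k\{w(A_k-a(k/N))-\Lambda(A_k,B_k)\}+o(1).$$

The same computation applies to $B$. Every limit therefore solves (8), and equals the given solution by uniqueness. In particular, no stop occurs for large $N$. The case $v<0$ follows by exchanging the actions. □

*Step 1: the profile.* Pass to a subsequence along which the sets $\{(k/N,A_k,B_k,\Delta A_k,\Delta B_k):1\le k\le N-2\}$ converge in the Hausdorff metric. On the limit set, put $z=A-B$ and $v=\sigma(z)-m$. Let $S$ consist of the $s\in(0,1)$ over which some limit point has a nonzero increment.

Let $s\in S$. Recenter the indices at such a point. Along a further subsequence, (7) divided by $N$ converges to (17), so **Lemma 1** applies. Move $j_N$ steps to either side, with $j_N\to\infty$ slowly. There the values tend to $(A_\pm,B_\pm)$ and the increments tend to zero. By **Lemma 2**, the limit set is the graph of a solution of (8) on each side of $s$, with $v<0$ on the left and $v>0$ on the right. This proves (b) and shows that $s$ is isolated in $S$.

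Let $s\notin S$, and suppose that the fiber over $s$ contains a point with $v\ne0$. If it contained another point, the vanishing of the increments would produce a nearby distinct point with the same sign of $v$. **Lemma 2**, started at whichever of the two lies upstream, would make them equal. So the fiber is either a single point or has $v=0$ throughout.

In both cases $z(s)$ is uniquely defined, and $z$ is continuous at $s$ because the limit set is closed. **Lemma 2** gives (8) wherever $v\ne0$ off $S$.

Since $z$ is bounded, $v>0$ near 0 and $v<0$ near 1. Follow a branch of (8) in the direction of its drift. It cannot reach the boundary or a jump, since the drift points away from both. By **Lemma 2**, it continues until it reaches a zero of $v$ outside $S$.

*Step 2: zeros of the drift.* Put $G=w(z-f)$. Where (8) holds,

$$vz'=G,\qquad(v^2/2)'=\sigma'(z)G-v.$$

Let $v(m_1)=0$ with $m_1\notin S$, and suppose that $G(m_1)\ne0$. Exchanging the actions if necessary, assume $G(m_1)<0$. Near $m_1$, the function $v^2$ then decreases strictly on every branch.

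A branch with $v<0$ just to the right of $m_1$ would reach $m_1$ with $v\ne0$, which is impossible. Hence there are no jumps just to the right of $m_1$. Since $v^2$ starts at zero and cannot increase, $v=0$ on an interval there.

Take a compact subinterval with midpoint $m_2$. On it, the increments and $p_k-k/N$ tend to zero uniformly. Subtracting the equations in (7) gives

$$\mathcal L(A-B)_k=G(k/N)+o(1)\le-c,\qquad\text{whereas}\qquad\mathcal L(k/N-m_2)^2=o(1).$$

For large fixed $C$, the function $A_k-B_k+C(k/N-m_2)^2$ has an interior minimum. Its generator is nonnegative there, a contradiction. Thus $G(m_1)=0$, and $m_1$ is a logit equilibrium. This proves (a).

*Step 3: conclusion.* A logit equilibrium lies between any two jumps, so $S$ is finite. Parametrized by time, each branch solves

$$\dot m=\sigma(z)-m,\qquad\dot z=w(z-f(m)).\tag{19}$$

Its endpoint is a rest point of (19), which takes infinite time to reach. This proves (c). Finally, $k_t$ is a birth–death chain with

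$$\frac{\pi_N(k+1)}{\pi_N(k)}=\frac{N-k}{k+1}e^{z_k/\eta}.$$

Stirling's formula and bounded convergence give (d). □

***Proof of Theorem 1(b)***

We record two consequences of **Proposition 2**. First, the values are bounded, so integration of (8) along a branch $(m_t,z_t)$ gives, at its starting point,

$$\begin{gathered}z=w\int_0^\infty e^{-wt}f(m_t)\,\mathrm dt,\qquad A=\int_0^\infty e^{-\delta t}\{wa(m_t)+\Lambda(0,-z_t)\}\,\mathrm dt,\\ B=\int_0^\infty e^{-\delta t}\{wb(m_t)+\Lambda(z_t,0)\}\,\mathrm dt.\end{gathered}\tag{20}$$

Second, let $H(m,z)$ be the relative entropy of the Bernoulli law with mean $m$ with respect to that with mean $\sigma(z)$. Then $\eta H=\eta K(m)-mz+\Lambda(z,0)$. Using $vz'=w(z-f)$, we find on every branch that

$$E:=wF+\eta H\qquad\text{satisfies}\qquad E'=\delta\Big(z-\eta\ln\frac m{1-m}\Big)=\delta\Psi'.\tag{21}$$

Since $\Psi'$ has the sign of $v$, the quantity $E$ increases in time.

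***Lemma 3***

*Suppose that there are exactly three logit equilibria $\underline m<\hat m<\overline m$, that $F$ has a strict local minimum at $\hat m$, and that the linearization of (19) there has nonreal eigenvalues. Then every profile has an index $s\in\{0,1\}\cup(\underline m,\overline m)$ such that $S=\{s\}\cap(0,1)$ and $v(m)$ has the sign of $m-s$ on $(\underline m,\overline m)\setminus S$. The maximizers of $\Psi$ lie in $\{\underline m,\overline m\}$.*

***Proof of Lemma 3***

No branch converges to $\hat m$. Otherwise $E$ would increase to $wF(\hat m)$, although $E\ge wF>wF(\hat m)$ nearby. The branches leaving a jump therefore converge to $\underline m$ and $\overline m$. They cover the interval between these points, so there is at most one jump.

Suppose there is none. If $v(\hat m)=0$, the profile on $(\hat m,\overline m)$ is an orbit of (19) that tends to the middle rest point, in one time direction, with $m$ monotone. This is impossible at a spiral point. So $v$ has one sign on $(\underline m,\overline m)$, and we take $s=0$ or $s=1$ accordingly.

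In all cases $v>0$ on $(0,\underline m)$ and $v<0$ on $(\overline m,1)$, which gives the last claim. □

Consider $f=L'(m-r)$, $b=\lambda m$ and $a=f+b$, where $\lambda\ge0$, $L'\le L$, and $(L',r)$ is close to $(L,1/2)$. All constants below are independent of $\lambda$.

At $(L,1/2)$, we have $\eta<\eta_c<L/4$. Hence $F$ is a symmetric function with two nondegenerate maxima and one nondegenerate minimum. The linearization of (19) at the minimum has discriminant $(2+\delta)^2-wL/\eta<0$. Thus **Lemma 3** applies for all nearby parameters.

First, the index $s$ is a jump that stays away from $\underline m$ and $\overline m$. Indeed, consider an increasing branch from a point $m_0$ close to $\underline m$. Its total gain in $E$ is at most $w(F(\overline m)-F(m_0))$. This is arbitrarily small when $m_0-\underline m$ and $r-1/2$ are small. On a fixed interval around $1/2$, however, $\eta H\ge w(F(m_0)-F)\ge c$. There $\Psi'\ge c$, so by (21) $E$ gains a fixed amount, a contradiction. Decreasing branches are treated symmetrically. We restrict $(L',r)$ to a compact neighborhood in which this argument holds.

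Second, $z_+-z_-\ge c$. Otherwise, along a sequence of games and profiles, the starting points of the two branches converge to one point. The orbit of (19) from that point has $m$ both nondecreasing and nonincreasing, so it is a rest point. By the first claim, it is the middle one. But orbits starting near a spiral point are not monotone in $m$.

By (20), $|z|\le L$ and $\alpha\ge\lambda(z_+-z_-)/L-C\ge c\lambda-C$. Put $v_\pm=\sigma(z_\pm)-s$. Letting $\zeta\uparrow z_+$ in (9) gives $\alpha v_+\le2L$, so $v_+=O(1/\lambda)$. Since $v_+-v_-\ge c$, it follows that $H(s,z_-)-H(s,z_+)\ge c$ for all large $\lambda$. Integrating (21) along both branches yields

$$\delta\{\Psi(\overline m)-\Psi(\underline m)\}=w\{F(\overline m)-F(\underline m)\}+\eta\{H(s,z_-)-H(s,z_+)\}.$$

This is positive for every profile when $\lambda$ is large and $r$ is close to $1/2$. Hence $\pi_N$ converges to the point mass at $\overline m$ for every sequence of MPEs.

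On the other hand, $F(m)-F(1-m)=L'(1/2-r)(2m-1)$, so $\overline m$ does not maximize $F$ when $r>1/2$. The games with $L'<L$ and $r>1/2$ close to $(L,1/2)$, large $\lambda$, and an arbitrary common additive constant form the required open set. □

***Proof of Theorem 2***

We first check the hypotheses of **Lemma 3** for small $\eta$. Consider $F'=f-\eta\ln\frac m{1-m}$. On a fixed compact interior interval around $r$, it is strictly increasing and has one zero. Any zero outside that interval is within $e^{-c/\eta}$ of the boundary, where $F''<0$. Hence there is exactly one zero on each side. At the middle zero, the discriminant $(2+\delta)^2-4wf'(\hat m)\hat m(1-\hat m)/\eta$ is negative.

This argument, the next lemma, and the proof of (a) apply equally when the utilities vary along the sequences considered and converge in $C^1$. We use this in (b).

***Lemma 4***

*Let $\eta\to0$, and consider increasing branches that converge to $\overline m$ and whose starting points tend to $m_0\in(0,1)$. Then $z^+(m_0)\ge0$, and their initial values satisfy $z\to z^+(m_0)$ and*

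$$A\to A^+(m_0):=w\int_0^\infty e^{-\delta t}a(m_t^+)\,\mathrm dt.$$

*The symmetric statement holds for decreasing branches, with $z^-\le0$ and $B^-=w\int_0^\infty e^{-\delta t}b(m_t^-)\,\mathrm dt$.*

***Proof of Lemma 4***

The branches are uniformly Lipschitz in time. In any locally uniform limit, $m_t$ is nondecreasing and $z_t=w\int_0^\infty e^{-wu}f(m_{t+u})\,\mathrm du$. Hence $z_t$ is nondecreasing. The inequality $\sigma(z)>m$ gives $z_t\ge0$ in the limit, and $\dot m=1-m$ wherever $z>0$.

Suppose that $z_{t_0}=0$ for some $t_0>0$. Then $z=0$ and $m=r$ on $[0,t_0]$, and the formula for $z_0$ forces $m\equiv r$. The times at which the branches cross $(1+r)/2$ therefore diverge. Recentering at these times gives a limit on $\mathbb R$ with $m\ge r$ that passes through $(1+r)/2$. This limit has $z>0$ everywhere, so $\dot m=1-m$ on $\mathbb R$. That contradicts boundedness as $t\to-\infty$.

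Thus $z_t>0$ for $t>0$ and $m_t=m_t^+$. The claims follow from (20). □

*Parts (a) and (c).* Take any sequence of profiles with $\eta\to0$ whose indices converge to some $s$. By **Lemma 4**, the profiles converge boundedly to $z^-$ on $(0,s)$ and to $z^+$ on $(s,1)$. Moreover, $z^-(s)\le0$ if $s>0$, and $z^+(s)\ge0$ if $s<1$. Since $z^\pm$ are strictly increasing,

$$\lim_{N\to\infty}\tau=\int_0^1(1-\sigma(z))\,\mathrm dm\to s,\qquad\Psi(\overline m)-\Psi(\underline m)\to J(s).\tag{22}$$

Let $0<s<1$. **Lemma 4** at the jump gives $\alpha\to\Gamma-z^-$ and $\beta\to\Gamma-z^+$. If $z^+(s)>0$, fix $\zeta\in(0,z^+(s))$. The first inequality in (9) gives in the limit

$$\xi^-=z^-+(1-s)(\Gamma-z^-)\le\zeta.$$

Hence $\xi^-(s)\le0$. Likewise, $z^-(s)<0$ implies $\xi^+(s)\ge0$. So $s\in\Sigma$ in all cases.

If (a) or (c) failed, we could extract a violating profile for each $\eta$ in a sequence tending to zero. This contradicts $s\in\Sigma$ or (22), in view of **Proposition 2(d)** and **Lemma 3**.

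*Part (b), cases (R1) and (R2).* In case (R1), put $j=\lfloor sN\rfloor$. For small $\theta>0$, consider the compact convex set of strategies

$$\mathcal K=\{p:\ p_n\le\theta\text{ for }n<j,\quad p_n\ge1-\theta\text{ for }n\ge j\}.$$

We evaluate (2) when everyone uses $p\in\mathcal K$. Errors $o(1)$ are uniform on $\mathcal K$ and vanish as $N\to\infty$ and then $\theta,\eta\to0$. The total control cost is at most $\eta\ln2/\delta$.

While $k>j$, every revising player chooses action 1 with probability at least $1-\theta$. Until it hits $j$, the population therefore follows the upward path up to $o(1)$ on bounded time intervals. For $j<k\le N(1+s)/2$, each change of state is downward with probability $O(\theta)$. By the gambler's ruin estimate, the chance of hitting $j$ in bounded time from any $k>j$ is $o(1)$. A symmetric argument applies below $j$. Thus, with the right-hand sides evaluated at $k/N$,

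$$(A_k,B_k)=\begin{cases}(A^+,\ A^+-z^+)+o(1)&(k>j),\\(B^-+z^-,\ B^-)+o(1)&(k<j).\end{cases}$$

From $k=j$, the first change occurs after a time of order $1/N$. It is made by another player with probability $1-o(1)$, and it is upward with probability $1-s+o(1)$. So $(A_j,B_j)$ is the average of the two lines with weights $1-s$ and $s$. Since $\Gamma=A^+-B^-$,

$$A_{n+1}-B_n=o(1)+\begin{cases}z^-(n/N)&(n\le j-2),\\\xi^-(s)&(n=j-1),\\\xi^+(s)&(n=j),\\z^+(n/N)&(n\ge j+1).\end{cases}$$

By (R1), this is at most $-c$ for $n<j$ and at least $c$ for $n\ge j$. Choose $\theta$ small, then $\eta$ small, and then $N$ large. The map $\mathcal T$ sends $\mathcal K$ into itself. Brouwer's theorem gives an MPE with $|\tau-s|\le\theta+1/N$. Case (R2) is the same with $j=0$ or $j=N$ and no pivotal state.

*Part (b), case (R3).* By symmetry, assume $z^+(s)=0<\xi^-(s)$. Then $\Sigma\subset[s,1]$. Choose $s'\in(s,1)$ with $s'<s+\gamma$ and $\xi^-(s')>0$.

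Replace $a$ by $a+\lambda(m-r)_+^2$ with $\lambda\ge0$, which preserves **Assumption 2**. Both $z^+$ and $\xi^-$ increase by $\lambda$ times a positive continuous function on $[0,1]$. Hence $s'\notin\Sigma$ for every $\lambda$. For a large value $\bar\lambda$, both functions are positive on $[0,1]$. Since $\xi^-(1)=z^-(1)$, this gives $\Sigma=\{0\}$ at $\bar\lambda$.

Apply the proof of (a) to convergent sequences of parameters in $[0,\bar\lambda]$. For all small $\eta$ and then all large $N$, it shows that:

- no MPE with $\lambda\in[0,\bar\lambda]$ has $\tau=s'$;
- every MPE with $\lambda=\bar\lambda$ has $\tau<s'$;
- every MPE with $\lambda=0$ has $\tau>s-\gamma$.

Browder's theorem [20] states that, for a continuous map $(\lambda,p)\mapsto\mathcal T_\lambda(p)$ from $[0,\bar\lambda]\times[0,1]^N$ to $[0,1]^N$, the set $\{(\lambda,p):\mathcal T_\lambda(p)=p\}$ has a connected subset meeting both $\lambda=0$ and $\lambda=\bar\lambda$. The continuous function $\tau$ stays below $s'$ on this subset. At $\lambda=0$ we obtain an MPE with $|\tau-s|<\gamma$. □

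***Proof of Theorem 3***

By (11), $z^+$ vanishes at $s_0=(r-\varepsilon)/(1-\varepsilon)\in(0,1)$, and $\Sigma\subset[s_0,1]$. The function $J$ is decreasing, with

$$J(s_0)=\frac{r_\delta-r}{1-\varepsilon}.$$

If $r>r_\delta$, then $J<0$ on $\Sigma$, and **Theorem 2(a,c)** proves (a).

If $r<r_\delta$, then $J(s_0)>0$ and $s_0<1/2$. Furthermore,

$$\xi^-(s_0)=(1-s_0)\Big\{\frac D\delta-\varepsilon\Big(1+\frac{s_0^2}{1-s_0}\Big)\Big\}>0$$

because $D/\delta\ge3\varepsilon/2$. Thus $s_0$ satisfies (R3), and **Theorem 2(b,c)** proves (b).

Suppose also that $r<1-\varepsilon$. Then $z^-$ vanishes at $s_1=r/(1-\varepsilon)<1$, and $\Sigma\subset[s_0,s_1]$. We have $\xi^-(s_1)=(1-s_1)\Gamma(s_1)>0$. By concavity, $\xi^->0$ on $[s_0,s_1]$, so (10) gives $\Sigma=\{s_0\}$. Every sequence of MPEs therefore selects action 1. The inequality $r_\delta\le1-\varepsilon$ is equivalent to $\delta\ge\sqrt2-1$. If instead $r>1-\varepsilon$, then $s=1$ satisfies (R2) and $J(1)<0$. This proves (c).

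Finally, $r_\delta<5/8$ for every $\delta>0$. As $\delta\to0$, we have $r_\delta\to5/8$ and $3\delta/(4+2\delta)\to0$. The last statement follows from (a) and (b). □
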